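\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,geometry,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{assumptions}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\bigO}{\mathcal{O}}

\title{Accelerated Richardson--Lucy iterations\\ for Poisson image restoration with submodular priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of the Kullback--Leibler fidelity $KL(Hx+b;z)$, with $H$ and $b$ nonnegative, plus a convex regularizer $g\geq 0$ with $g(0)=0$. The rates of FISTA-type methods for this problem depend polynomially on a Lipschitz constant that blows up as the background $b$ vanishes. We remove this dependence when $g$ is submodular, as is the case for anisotropic Total Variation (TV) and for sums of convex functions of pixel differences. An inertial variant of the Richardson--Lucy method reaches accuracy $\epsilon\leq Z$, where $Z$ is the total number of counts, with $\bigO(\ell^4\sqrt{Z/\epsilon})$ products by $H,H^T$ and as many inexact proximal steps of $g$ with separable, non-quadratic kernels. The factor $\ell$ is logarithmic: for $n$ pixels it equals $\lceil\log_2(10nZ/\epsilon)\rceil$ if $H$ has equal column sums and $g$ vanishes on constant images. Among deterministic methods that access $H$ through products, this bound is optimal up to logarithms, whereas general convex regularizers require $\Omega(Z/\epsilon)$ products. For non-submodular regularizers, such as forward-difference isotropic TV, we obtain acceleration at the price of a factor $\sqrt{s}$ when $H$ is given explicitly and has at most $s$ nonzero entries per row.
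\end{abstract}

\section{Introduction}
Image restoration in microscopy, astronomy and emission tomography leads to composite convex problems of the form
\begin{equation}\label{eq:pb}
\min_{x\in\R^n_{\geq0}}\ F(x)\equiv \underbrace{\sum_{i=1}^m\Big(z_i\log\frac{z_i}{(Hx+b)_i}+(Hx+b)_i-z_i\Big)}_{KL(Hx+b;z)}+\,g(x),
\end{equation}
where $z$ collects the photon counts, $H$ is a nonnegative matrix, $b\geq0$ is a background and $g$ is a convex regularizer. For $g\equiv0$ the classical solver is the Richardson--Lucy (RL) iteration \cite{Richardson,Lucy,SheppVardi}
\begin{equation}\label{eq:RL}
x^{(k+1)}=x^{(k)}\cdot\frac{U(x^{(k)})}{V},\qquad U(x)=H^T\frac{z}{Hx+b},\qquad V=H^Te,
\end{equation}
with component-wise operations and $e$ the vector of ones. It is a gradient step in the metric $\operatorname{diag}(V/x^{(k)})$, which is the basis of the split-gradient scaling \cite{Lanteri}.

This scaling has been combined with the inertia of FISTA \cite{BeckTeboulle} and with inexact proximal steps in \cite{BRR}, and further with adaptive backtracking and strong convexity in the SAGE-FISTA algorithm of Rebegoldi and Calatroni \cite{RC}. Their experiments on TV-regularized problems show large gains from the scaling, but the rates do not reflect them. The metrics used there are thresholded so that they approach the identity, and the bounds depend polynomially on the Lipschitz constant of the gradient of the fidelity. For a constant background this constant is estimated by
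$$
L_f=\frac{\max_i z_i}{b^2}\max(H^Te)\max(He),
$$
and for $b=0$ there is no such constant.

Methods that dispense with $L_f$ come with rates of order $1/k$. This is the case for the data-independent analysis of \eqref{eq:RL} in \cite{Zhao}, for Bregman proximal gradient methods \cite{BBT}, for mirror-prox \cite{He} and for Frank--Wolfe schemes \cite{ZhaoFreund}; see also \cite{Modrzyk} for a recent Bregman interpretation of multiplicative updates. The accelerated Bregman methods of \cite{HRX} certify a $1/k^2$ rate on Poisson problems only a posteriori. In fact, relative smoothness alone does not allow acceleration \cite{DTAB}, even for the entropy kernel \cite{AO}. Nonnegativity of the data has been used to obtain scale-free complexity bounds for least squares \cite{DLPS} and for packing and covering programs \cite{DK}, but these problems involve no regularizer coupling the unknowns. To the best of our knowledge, the literature leaves open the question behind \cite{BRR,RC}: can the $1/k^2$ rate of inertial methods and the Lipschitz-free behavior of RL be obtained together for an edge-preserving regularizer?

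\paragraph{Contribution and structure of the paper.}
We show that the answer depends on the order structure of $g$. Let $Z=\sum_iz_i$, assume $g\geq0=g(0)$ (see Assumption \ref{ass:1}), and let $\ell$ be the logarithmic factor in \eqref{eq:ell}. We propose a method, named SARL (Saturated Accelerated Richardson--Lucy), which accesses $g$ by approximately minimizing $g$ plus a separable convex function over a box.
\begin{itemize}
\item If $g$ is submodular, SARL finds an $\epsilon$-solution with $\bigO(\ell^4\sqrt{Z/\epsilon})$ such proximal steps and products by $H,H^T$ (Theorem \ref{thm:main}). For anisotropic TV on any graph, the bound does not depend on $b$ or on the regularization weights, and it depends on $H$ only logarithmically, through its column sums. Each proximal step then costs $\bigO(\ell)$ minimum cuts.
\item Deterministic methods that access $H$ through products need $\Omega(\sqrt{Z/\epsilon})$ of them in the submodular class, and $\Omega(Z/\epsilon)$ for general convex $g$, even when $g$ is fully known (Theorem \ref{thm:lower}). Hence convexity of $g$ alone is not enough for the first result.
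\item If the entries of $H$ are available and each row has at most $s$ nonzero ones, then $\bigO(\ell\sqrt{sZ/\epsilon}+\ell^2)$ steps suffice without submodularity. This covers the deblurring model of \cite{RC} with a compactly supported blur. Its forward-difference isotropic TV is not submodular, and for that regularizer with a dense $H$ we do not obtain the first bound.
\end{itemize}
The outer loop is an accelerated entropic scheme of the type in \cite{AT}, applied to a truncated linear model of the fidelity in the sense of \cite{AsiDuchi}. The resulting subproblem involves $H$ and is not a proximal step of $g$. Our main observation is that it is enough to solve it with a relaxed truncation level, and that submodularity allows this to be done in $\bigO(\ell^2)$ proximal steps. The procedure doubles prices, as in multiplicative-price auctions \cite{BGN}, and relies on the comparison argument of Topkis \cite{Topkis}.

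Section \ref{sec:prelim} contains the assumptions and some auxiliary results. Section \ref{sec:sarl} describes and analyzes SARL and states the lower bounds, which are proved in Appendix \ref{app}. Section \ref{sec:appl} specializes the results to TV models.

\section{Problem setting and preliminaries}\label{sec:prelim}

\subsection{Notations}
Inequalities and quotients of vectors are component-wise, and $\wedge,\vee$ denote the component-wise minimum and maximum. A function $g$ is \emph{submodular} if
$$
g(u\wedge v)+g(u\vee v)\leq g(u)+g(v)\qquad\forall\ u,v\in\R^n_{\geq0}.
$$
Adding a separable function $\sum_j\varphi_j(u_j)$ preserves this property. For $\alpha\geq0$ and $\beta>0$ we set
$$
\kl(\alpha,\beta)=\alpha\log\frac\alpha\beta-\alpha+\beta=\int_\beta^\alpha\frac{\alpha-t}{t}\,dt .
$$
For every $c>0$ we have
\begin{equation}\label{eq:kl}
\frac{(\alpha\wedge c-\beta\wedge c)^2}{2c}\leq\kl(\alpha,\beta)\leq\frac{(\alpha-\beta)^2}{\beta}.
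\end{equation}
The upper bound follows from $\log t\leq t-1$. For the lower bound, restrict the integral to the interval between $\alpha\wedge c$ and $\beta\wedge c$, on which $t\leq c$ and $|\alpha-t|\geq|\alpha\wedge c-t|$. All constants hidden by $\bigO(\cdot)$ are absolute.

\subsection{Problem formulation and preliminary results}
We write $y(x)=Hx+b$, keep $U,V$ as in \eqref{eq:RL}, and split the objective as $F=f+G$, where
$$
f(x)=C_0-\sum_{i=1}^mz_i\log y_i(x),\qquad G(x)=\langle V,x\rangle+g(x),
$$
and $C_0$ is a constant. We denote by $F^*$ the optimal value of \eqref{eq:pb}.

\begin{assumptions}\label{ass:1}
The data $H\in\R^{m\times n}$ and $b,z\in\R^m$ are nonnegative, with $He>0$, $H^Te>0$ and $Z>0$. The function $g:\R^n_{\geq0}\to[0,\infty]$ is convex and lower semicontinuous, with $g(0)=0$. A point $\bar x>0$ with $G(\bar x)\leq Z$ is given.
\end{assumptions}

A small multiple of any positive point where $g$ is finite can serve as $\bar x$. For a target accuracy $0<\epsilon\leq Z$ we define
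\begin{equation}\label{eq:ell}
\kappa=\max_j\frac{Z}{V_j\bar x_j},\qquad \ell=\Big\lceil\log_2\frac{10\kappa Z}{\epsilon}\Big\rceil,\qquad \B=\{x:\ 2^{-\ell}\kappa\bar x\leq x\leq\kappa\bar x\}.
\end{equation}
Then $\kappa\geq1$, $\ell\geq4$ and $\bar x\in\B$. If $g$ vanishes on constant images, we can take $\bar x=Ze/\|V\|_1$. This gives $\kappa=\|V\|_1/\min_jV_j$, which is $n$ for equal column sums. We will often use that
\begin{equation}\label{eq:ratio}
u\leq2^\ell v,\qquad y(u)\leq2^\ell y(v),\qquad\langle U(v),v\rangle\leq Z\qquad\forall\ u,v\in\B.
\end{equation}

\begin{definition}\label{def:prox}
A point $u\in\B$ is a $\delta$-minimizer of $\Phi$ if $\Phi(u)\leq\inf_{\B}\Phi+\delta$. A \emph{proximal step} with tolerance $\delta$ is the computation of a $\delta$-minimizer of $g(u)+\sum_j\varphi_j(u_j)$, for given convex functions $\varphi_j$.
\end{definition}

For quadratic $\varphi_j$ this is the inexact proximal step in a diagonal metric used in \cite{RC}. Our $\varphi_j$ consist of a linear term and either a logarithmic or an entropic one. In the case of sparse rows they also contain a piecewise linear term.

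The first lemma shows that little is lost by working in $\B$.

\begin{Lemma}\label{lem:box}
For every $u\geq0$ with $F(u)<\infty$ there is $x^\circ\in\B$ with $G(x^\circ)\leq Z$ and $F(x^\circ)\leq F(u)+3\epsilon/10$.
\end{Lemma}
\begin{proof}
For $0<t\leq1$ we have $f(tu)\leq f(u)-Z\log t$ and $G(tu)\leq tG(u)$. If $G(u)>Z$, the choice $t=Z/G(u)$ gives $G(tu)\leq Z$ and
$$
F(tu)\leq F(u)+Z\log\frac{G(u)}Z+Z-G(u)\leq F(u).
$$
So we may assume $G(u)\leq Z$, which implies $u_j\leq Z/V_j\leq\kappa\bar x_j$. Let $\alpha=2^{-\ell}\kappa\leq\epsilon/(10Z)$ and $x^\circ=(1-\alpha)u+\alpha\bar x\in\B$. By convexity, $G(x^\circ)\leq\min\{Z,G(u)+\alpha Z\}$. Moreover $f(x^\circ)\leq f(u)-Z\log(1-\alpha)\leq f(u)+2\alpha Z$.
\end{proof}

To a reference point $\check x\in\B$ we associate the Bregman distance
\begin{equation}\label{eq:D}
\D(u,v)=\sum_{j=1}^nU_j(\check x)\kl(u_j,v_j).
\end{equation}
Its Hessian in $u$ at $u=v$ is $\operatorname{diag}(U(\check x)/v)$, a split-gradient metric built on $U$ instead of $V$. Since $\kl$ is jointly convex and positively homogeneous, $\kl(y_i(u),y_i(v))\leq\sum_jH_{ij}\kl(u_j,v_j)$. Therefore
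\begin{equation}\label{eq:dp}
\sum_{i=1}^m\frac{z_i}{y_i(\check x)}\kl(y_i(u),y_i(v))\leq\D(u,v).
\end{equation}

A few regularized RL steps provide a reference point for which $\D(x^\circ,\check x)$ is of order $\ell Z$. The geometric-mean argument below is adapted from the analysis of multiplicative iterations in \cite{CCLY}.

\begin{Lemma}\label{lem:RL}
Let $\xi^0\in\B$ with $g(\xi^0)<\infty$, and let $\delta\leq2^{-\ell-1}Z$. For $t=0,\dots,\ell-1$, let $\xi^{t+1}$ be a $\delta$-minimizer of
\begin{equation}\label{eq:EM}
u\mapsto G(u)-\sum_{j}\xi^t_jU_j(\xi^t)\log u_j ,
\end{equation}
and set $\check x=\frac1\ell\sum_{t=0}^{\ell-1}\xi^t$. Then $F(\check x)\leq F(\xi^0)+\ell\delta$, and $\D(x^\circ,\check x)\leq10\ell Z$ for all $x^\circ\in\B$ with $G(x^\circ)\leq Z$.
\end{Lemma}
\begin{proof}
Fix $t$ and let $\pi_j=\xi_j^tU_j(\xi^t)$, so that $\sum_j\pi_j\leq Z$. Jensen's inequality with weights $H_{ij}\xi_j^t/y_i(\xi^t)$ and $b_i/y_i(\xi^t)$ gives $f(u)\leq f(\xi^t)-\sum_j\pi_j\log(u_j/\xi_j^t)$. Hence $F(\xi^{t+1})\leq F(\xi^t)+\delta$, and the first claim follows by convexity.

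Let $\alpha=2^{-\ell}$ and $\rho_j=x_j^\circ/\xi_j^{t+1}\leq1/\alpha$. Comparing $\xi^{t+1}$ with $(1-\alpha)\xi^{t+1}+\alpha x^\circ$ in \eqref{eq:EM}, and using $G\geq0$, we get
$$
\sum_j\pi_j\log(1-\alpha+\alpha\rho_j)\leq\alpha Z+\delta .
$$
Each logarithm is at least $\log(1-\alpha)+\log(1+\alpha\rho_j)\geq-2\alpha+\alpha\rho_j/2$. It follows that
\begin{equation}\label{eq:seven}
\sum_jx_j^\circ\,U_j(\xi^t)\frac{\xi_j^t}{\xi_j^{t+1}}\leq6Z+\frac{2\delta}{\alpha}\leq7Z .
\end{equation}
By the arithmetic--geometric mean inequality, $y_i(\check x)\geq\prod_ty_i(\xi^t)^{1/\ell}$. H\"older's inequality and $\xi^\ell\leq2^\ell\xi^0$ then yield
$$
U_j(\check x)\leq\prod_{t=0}^{\ell-1}U_j(\xi^t)^{1/\ell}\leq2\prod_{t=0}^{\ell-1}\Big(U_j(\xi^t)\frac{\xi_j^t}{\xi_j^{t+1}}\Big)^{1/\ell}\leq\frac2\ell\sum_{t=0}^{\ell-1}U_j(\xi^t)\frac{\xi_j^t}{\xi_j^{t+1}} .
$$
With \eqref{eq:seven} this gives $\langle U(\check x),x^\circ\rangle\leq14Z$. By \eqref{eq:ratio} and $\ell\geq4$, we conclude that $\D(x^\circ,\check x)\leq14Z\ell\log2+Z\leq10\ell Z$.
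\end{proof}

We also need an inexact three-point inequality.

\begin{Lemma}\label{lem:three}
Let $R\geq1$, $\tau\geq1/R$, $\delta=2^{-4\ell-4}Z/R^2$ and $v\in\B$. Suppose that $\Phi-\frac1\tau\D(\cdot,v)$ is proper and convex on $\B$, and let $\tilde v$ be an $R\delta$-minimizer of $\Phi$. Then
$$
\Phi(\tilde v)+\frac1\tau\D(u,\tilde v)\leq\Phi(u)+2^{-\ell-1}Z\qquad\forall\ u\in\B.
$$
\end{Lemma}
\begin{proof}
The function $\Phi-\frac1\tau\D(\cdot,\tilde v)$ is convex, because $\D(\cdot,v)-\D(\cdot,\tilde v)$ is affine. Apply its convexity at $u_\alpha=\tilde v+\alpha(u-\tilde v)$, with $0<\alpha<1$, and use $\Phi(u_\alpha)\geq\Phi(\tilde v)-R\delta$. This gives
$$
\Phi(\tilde v)+\frac1\tau\D(u,\tilde v)\leq\Phi(u)+\frac{R\delta}\alpha+\frac{\D(u_\alpha,\tilde v)}{\alpha\tau}.
$$
We have $(u_j-\tilde v_j)^2/\tilde v_j\leq2^\ell\kappa\bar x_j\leq4^\ell\check x_j$. Hence $\D(u_\alpha,\tilde v)\leq\alpha^24^\ell Z$ by \eqref{eq:kl} and \eqref{eq:ratio}. For $\alpha=2^{-3\ell-2}/R$, each of the two error terms is at most $2^{-\ell-2}Z$.
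\end{proof}

\section{SARL: description and convergence analysis}\label{sec:sarl}

An accelerated entropic method moves an auxiliary point $v$ with long steps and averages the results into $x$. Inequality \eqref{eq:dp} controls the linearization error of $f$ as long as the predicted counts $y(v)$ are not much larger than $y(x)$. To deal with the detectors where this fails, we let the linearization saturate.

Fix $\check x,v\in\B$, a step-size $\tau>0$ and a linearization point $w\in\R^m_{>0}$. For $M\geq1$ define
\begin{equation}\label{eq:model}
\begin{gathered}
\Psi(u)=G(u)+\frac1\tau\D(u,v),\qquad S_M(u)=\sum_{i=1}^m\omega_i\min\{r_i(u),M\},\\
\omega_i=(\ell+2)z_i,\qquad r_i(u)=\frac{y_i(u)}{(\ell+2)w_i}.
\end{gathered}
\end{equation}
Up to a constant, $-\sum_i\omega_ir_i$ is the linearization of $f$ at $w$. We will see that its truncation $-S_1$ is still a lower model of $f$ on $\B$. Instead of minimizing $\Psi-S_1$, we ask for a point which competes with the minimum when it is allowed the larger saturation level $M$.

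\begin{definition}\label{def:pair}
We call $(\tilde u,\tilde v)\in\B\times\B$ an \emph{$M$-saturated pair} if
\begin{equation}\label{eq:pair}
\Psi(\tilde u)-S_M(\tilde u)+\frac1\tau\D(u,\tilde v)\leq\Psi(u)-S_1(u)+2^{-\ell}Z\qquad\forall\ u\in\B .
\end{equation}
\end{definition}

The method is reported in Algorithm \ref{alg:main}. Each stage recomputes the metric by RL steps and then runs an inertial loop with constant step-size. No backtracking is needed, and no summability condition is imposed on the metrics.

\begin{algorithm}[H]
\caption{Saturated Accelerated Richardson--Lucy (SARL)}\label{alg:main}
{\bf Parameters:} $M\geq1$, $R=(\ell+2)M$, $\delta=2^{-4\ell-4}Z/R^2$, $Q=\lceil\log_4(4\ell Z/\epsilon)\rceil$.\\
{\bf Initialization:} $X^0=\bar x$.\\
\textsc{For} $q=1,\dots,Q$
\begin{itemize}
\item[] Compute $\check x$ from $\xi^0=X^{q-1}$ as in Lemma \ref{lem:RL} and define $\D$ by \eqref{eq:D}.\\
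Set $N=2^q\lceil\sqrt{3R}\rceil$, $\tau=N/(2R)$ and $x^{(N)}=v^{(N)}=\check x$.\\
\textsc{For} $k=N,\dots,8N-1$
\begin{enumerate}
\item Set $\theta=1/(k+1)$ and
$$w=\Big((1-\theta)y(x^{(k)})+\theta y(v^{(k)})\Big)\wedge\frac{(1-\theta)\,y(x^{(k)})}{1-\theta R},$$
where the second term is omitted if $\theta R\geq1$.
\item Compute an $M$-saturated pair $(\tilde u,\tilde v)$ for \eqref{eq:model} with $v=v^{(k)}$.
\item Set $x^{(k+1)}=(1-\theta)x^{(k)}+\theta\tilde u$ and $v^{(k+1)}=\tilde v$.
\end{enumerate}
Set $X^q=x^{(8N)}$.
\end{itemize}
{\bf Output:} $X^Q$.
\end{algorithm}

\begin{Remark}
The vector $w$ of \textsc{Step 1} satisfies
\begin{equation}\label{eq:w}
w=(1-\theta)y(x^{(k)})+\theta\big(y(v^{(k)})\wedge Rw\big).
\end{equation}
Indeed, $w_i$ is the largest number that is bounded above both by $(1-\theta)y_i(x^{(k)})+\theta y_i(v^{(k)})$ and by $(1-\theta)y_i(x^{(k)})+\theta Rw_i$, so one of these bounds is attained. In particular $w\geq y(x^{(k)})/2$, and \eqref{eq:ratio} gives
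\begin{equation}\label{eq:range}
y(u)\leq2^{\ell+1}w,\qquad r_i(u)\leq2^\ell\qquad\forall\ u\in\B .
\end{equation}
Since $N\geq2$, we also have $\tau\geq1/R$, as required in Lemma \ref{lem:three}.
\end{Remark}

\subsection{Computation of saturated pairs}
For a vector of \emph{tolls} $\zeta\in[0,1]^m$, let
$$
\Phi_\zeta(u)=\Psi(u)-\sum_{i=1}^m\omega_i(1-\zeta_i)r_i(u).
$$
A $\delta$-minimizer of $\Phi_\zeta$ costs one product by $H^T$ and one proximal step. Algorithm \ref{alg:toll} doubles the tolls of the detectors whose load $r_i$ exceeds a threshold, and lowers the threshold geometrically. For a general $g$, relieving one detector may overload another. Submodularity rules this out.

\begin{algorithm}[H]
\caption{Saturated pair for a submodular regularizer}\label{alg:toll}
{\bf Initialization:} $t=1$, $\zeta^1=4^{-\ell}e$, and $u^1$ a $\delta$-minimizer of $\Phi_{\zeta^1}$.\\
\textsc{For} $h=\ell-1,\dots,0$, \textsc{repeat} $2\ell$ times
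\begin{enumerate}
\item Set $\Lambda_t=8\ell\,2^h$.
\item For all $i$, set $\zeta_i^{t+1}=\min\{1,2\zeta_i^t\}$ if $r_i(u^t)>\Lambda_t$, and $\zeta_i^{t+1}=\zeta_i^t$ otherwise.
\item Compute a $\delta$-minimizer $\hat u$ of $\Phi_{\zeta^{t+1}}$, set $u^{t+1}=u^t\wedge\hat u$ and increase $t$ by one.
\end{enumerate}
{\bf Output:} with $T=2\ell^2$, the points $\tilde v=u^{T+1}$ and $\displaystyle\tilde u=\tilde v+\sum_{t=1}^T\frac2{\Lambda_t}(u^t-\tilde v)$.
\end{algorithm}

\begin{Lemma}\label{lem:toll}
Let $g$ be submodular and $M=11\ell^2$. At \textsc{Step 2} of Algorithm \ref{alg:main}, Algorithm \ref{alg:toll} returns an $M$-saturated pair, using $2\ell^2+1$ proximal steps and $\bigO(\ell^2)$ products by $H$ and $H^T$.
\end{Lemma}
\begin{proof}
The cost is clear from the construction. So is the fact that the points $u^t\in\B$, and hence the loads $r_i(u^t)$, are nonincreasing in $t$.

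\emph{(a) The point $u^t$ is a $t\delta$-minimizer of $\Phi_{\zeta^t}$.} This holds for $t=1$. If it holds for $t$, then submodularity gives
$$
\Phi_{\zeta^t}(u^t\wedge\hat u)\leq\Phi_{\zeta^t}(\hat u)+\Phi_{\zeta^t}(u^t)-\Phi_{\zeta^t}(u^t\vee\hat u)\leq\Phi_{\zeta^t}(\hat u)+t\delta .
$$
The function $\Phi_{\zeta^{t+1}}-\Phi_{\zeta^t}$ is nondecreasing, because $H\geq0$ and $\zeta^{t+1}\geq\zeta^t$. Thus $\Phi_{\zeta^{t+1}}(u^{t+1})\leq\Phi_{\zeta^{t+1}}(\hat u)+t\delta$, which proves the claim for $t+1$.

\emph{(b) Large loads pay the full toll.} Suppose that $r_i(u^t)>8\ell\,2^h$ at an index $t$ that follows all the rounds of level $h$. By monotonicity, the threshold was exceeded in each of those $2\ell$ rounds, so $\zeta_i^t=1$. Write $\zeta=\zeta^{T+1}$. Using \eqref{eq:range} for the first level, we obtain
\begin{equation}\label{eq:loads}
(1-\zeta_i^t)r_i(u^t)\leq2\Lambda_t\quad(1\leq t\leq T),\qquad(1-\zeta_i)r_i(\tilde v)\leq8\ell .
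\end{equation}

\emph{(c) The gain from averaging.} The weights $\gamma_t=2/\Lambda_t$ satisfy $\sum_t\gamma_t=\sum_{h=0}^{\ell-1}2^{-h-1}\leq1$. So $\tilde u$ is a convex combination of $\tilde v$ and the points $u^t$. By (a), for $t\leq T$,
$$
\Phi_0(u^t)\leq\Phi_0(\tilde v)-\sum_i\omega_i\zeta_i^t\big(r_i(u^t)-r_i(\tilde v)\big)+T\delta .
$$
The convexity of $\Phi_0$ now gives
\begin{equation}\label{eq:gain}
\Phi_0(\tilde u)+\sum_i\omega_iE_i\leq\Phi_\zeta(\tilde v)+T\delta,\qquad E_i=\zeta_ir_i(\tilde v)+\sum_{t=1}^T\gamma_t\zeta_i^t\big(r_i(u^t)-r_i(\tilde v)\big).
\end{equation}
All the terms of $E_i$ are nonnegative. We bound $E_i$ from below in two ways.

First, suppose that the toll of detector $i$ increased at least once, and let $t$ be the last round in which it did. Then $\zeta_i^t=\zeta_i/2$ and $r_i(u^t)>\Lambda_t$, so
$$
E_i\geq\zeta_ir_i(\tilde v)+\frac{\gamma_t\zeta_i}2\big(\Lambda_t-r_i(\tilde v)\big)\geq\zeta_i .
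$$
If the toll never increased, then $\zeta_i=4^{-\ell}$. In both cases $E_i\geq\zeta_i-4^{-\ell}$.

Second, since $r_i$ is affine, \eqref{eq:loads} and $\ell\geq4$ give
$$
r_i(\tilde u)-E_i=(1-\zeta_i)r_i(\tilde v)+\sum_{t=1}^T\gamma_t(1-\zeta_i^t)\big(r_i(u^t)-r_i(\tilde v)\big)\leq8\ell+4T\leq M-1 .
$$
Using the first bound when $r_i(\tilde u)\leq M$ and the second one otherwise, we find
\begin{equation}\label{eq:E}
E_i\geq\max\{r_i(\tilde u)-M,0\}+\zeta_i-4^{-\ell}.
\end{equation}

\emph{(d) Conclusion.} We have $\Psi-S_M=\Phi_0+\sum_i\omega_i\max\{r_i-M,0\}$. Hence \eqref{eq:gain} and \eqref{eq:E} imply
$$
\Psi(\tilde u)-S_M(\tilde u)\leq\Phi_\zeta(\tilde v)-\sum_i\omega_i\zeta_i+4^{-\ell}(\ell+2)Z+T\delta .
$$
By (a) and $T+1\leq R$, Lemma \ref{lem:three} applies to $\Phi_\zeta$ and $\tilde v$. Moreover $(1-\zeta_i)r_i+\zeta_i\geq\min\{r_i,1\}$, so $\Phi_\zeta(u)-\sum_i\omega_i\zeta_i\leq\Psi(u)-S_1(u)$. This proves \eqref{eq:pair}, because the total error is
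$$
4^{-\ell}(\ell+2)Z+T\delta+2^{-\ell-1}Z\leq\Big(\frac38+2^{-16}+\frac12\Big)2^{-\ell}Z\leq2^{-\ell}Z.\qedhere
$$
\end{proof}

When the rows of $H$ are sparse, it is enough to saturate each entry separately.

\begin{Lemma}\label{lem:sparse}
Suppose that every row of $H$ has at most $s$ nonzero entries, and let $M=s+1$. At \textsc{Step 2} of Algorithm \ref{alg:main}, an $M$-saturated pair is obtained by one proximal step, built from the entries of $H$.
\end{Lemma}
\begin{proof}
Let $c=(\ell+2)w$ and
$$
\hat S(u)=\sum_i\frac{z_i}{w_i}\Big(\min\{b_i,c_i\}+\sum_j\min\{H_{ij}u_j,c_i\}\Big).
$$
This function is concave and separable. The bracket lies between $y_i(u)\wedge c_i$ and $y_i(u)\wedge(s+1)c_i$, so $S_1\leq\hat S\leq S_M$. Take for $\tilde u=\tilde v$ a $\delta$-minimizer of $\Psi-\hat S$ and apply Lemma \ref{lem:three}.
\end{proof}

\subsection{Convergence rates}
The following descent inequality holds within each stage.

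\begin{Lemma}\label{lem:descent}
For all $u\in\B$ with $F(u)<\infty$ and all $N\leq k<8N$,
\begin{align*}
(k+1)\big(F(x^{(k+1)})-F(u)\big)&+\frac1\tau\D(u,v^{(k+1)})\\
&\leq k\big(F(x^{(k)})-F(u)\big)+\frac1\tau\D(u,v^{(k)})+2^{-\ell}Z .
\end{align*}
\end{Lemma}
\begin{proof}
Let $P_i(t)=1-\log w_i-t/w_i$ be the tangent to $-\log$ at $w_i$. From $1-1/\rho\leq\log\rho\leq\rho-1$ we get
\begin{equation}\label{eq:tangent}
P_i(t)\leq-\log t\leq P_i(t)+\frac{(t-w_i)^2}{tw_i}\qquad\forall\ t>0 .
\end{equation}
Set $C_w=C_0+\sum_iz_i(1-\log w_i)$. By \eqref{eq:range}, $\log(y_i(u)/w_i)\leq\min\{y_i(u)/w_i,\ell+2\}-1$. This gives the lower model
\begin{equation}\label{eq:lowermodel}
C_w-S_1(u)\leq f(u).
\end{equation}

For the upper model, let
$$
\tilde y=y(\tilde u)\wedge Rw,\qquad\hat y=y(v^{(k)})\wedge Rw,\qquad a=(1-\theta)y(x^{(k)})+\theta\tilde y .
$$
Then $y(x^{(k+1)})\geq a$, and $a-w=\theta(\tilde y-\hat y)$ by \eqref{eq:w}. By \textsc{Step 3}, the vectors $k\,y(x^{(k)})$ are nondecreasing in $k$. Hence $a\geq\theta k\,y(x^{(k)})\geq\theta Ny(\check x)$. Using \eqref{eq:kl} with $c=Rw_i$, and then \eqref{eq:dp}, we obtain
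$$
\sum_iz_i\frac{(a_i-w_i)^2}{a_iw_i}\leq\frac\theta N\sum_i\frac{z_i}{y_i(\check x)}\frac{(\tilde y_i-\hat y_i)^2}{w_i}\leq\frac{2R\theta}N\D(\tilde u,v^{(k)})=\frac\theta\tau\D(\tilde u,v^{(k)}).
$$
Furthermore $P_i(a_i)\leq-(1-\theta)\log y_i(x^{(k)})+\theta P_i(\tilde y_i)$, and $C_0+\sum_iz_iP_i(\tilde y_i)=C_w-S_M(\tilde u)$. So \eqref{eq:tangent} at $t=a_i$ yields
$$
f(x^{(k+1)})\leq(1-\theta)f(x^{(k)})+\theta\Big(C_w-S_M(\tilde u)+\frac1\tau\D(\tilde u,v^{(k)})\Big).
$$
We add the convexity inequality for $G$ and then apply \eqref{eq:pair} and \eqref{eq:lowermodel}:
\begin{align*}
F(x^{(k+1)})&\leq(1-\theta)F(x^{(k)})+\theta\big(C_w+\Psi(\tilde u)-S_M(\tilde u)\big)\\
&\leq(1-\theta)F(x^{(k)})+\theta\Big(F(u)+\frac{\D(u,v^{(k)})-\D(u,v^{(k+1)})}\tau+2^{-\ell}Z\Big).
\end{align*}
Multiplying by $k+1=1/\theta$ completes the proof.
\end{proof}

\begin{Theorem}\label{thm:main}Suppose that Assumption \ref{ass:1} holds, let $0<\epsilon\leq Z$ and let $\ell$ be given by \eqref{eq:ell}. The output of Algorithm \ref{alg:main} satisfies $F(X^Q)-F^*\leq\epsilon$. With all proximal steps computed to the tolerance $\delta$ specified there, the cost is as follows.
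\begin{itemize}
\item[(i)] If $g$ is submodular and $M=11\ell^2$, the number of proximal steps and of products by $H$ and $H^T$ is
$$
\bigO\big(\ell^4\sqrt{Z/\epsilon}\big).
$$
No other access to $H$ is needed.
\item[(ii)] If $H$ is given explicitly, has at most $s$ nonzero entries per row, and $M=s+1$, the number of proximal steps and of passes over $H$ is $\bigO\big(\ell\sqrt{sZ/\epsilon}+\ell^2\big)$.
\end{itemize}
\end{Theorem}
\begin{proof}
Fix $u\geq0$ with $F(u)<\infty$, take $x^\circ$ from Lemma \ref{lem:box} and set $\Delta_q=F(X^q)-F(x^\circ)$. By \eqref{eq:ratio}, $\Delta_0\leq\ell Z\log2+Z\leq2\ell Z$. Summing Lemma \ref{lem:descent} at the point $x^\circ$ over stage $q$, and using Lemma \ref{lem:RL}, we get
$$
8N\Delta_q\leq N(\Delta_{q-1}+\ell\delta)+\frac{2R}N\,10\ell Z+7N2^{-\ell}Z .
$$
Since $N^2\geq3R\,4^q$ and $\ell\delta\leq2^{-\ell}Z$, this implies
$$
\Delta_q\leq\frac{\Delta_{q-1}}8+4^{-q}\ell Z+2^{-\ell}Z .
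$$
By induction, $\Delta_q\leq2\cdot4^{-q}\ell Z+2^{1-\ell}Z$. Thus $\Delta_Q\leq\epsilon/2+\epsilon/5$ and $F(X^Q)\leq F(u)+\epsilon$. As $u$ is arbitrary, the accuracy claim follows.

The number of saturated pairs is at most $14\cdot2^Q\lceil\sqrt{3R}\rceil=\bigO(\ell\sqrt{MZ/\epsilon})$, and the number of RL steps is $\ell Q=\bigO(\ell^2)$. Lemmas \ref{lem:toll} and \ref{lem:sparse} then give (i) and (ii).
\end{proof}

\subsection{Lower bounds}
By a \emph{$k$-query method} we mean a deterministic algorithm which knows $z$, $b$, $g$, $V$ and the dimensions, and has unlimited computing power. It adaptively submits $k$ pairs $(\xi,\pi)\in\R^n\times\R^m$, receives $(H\xi,H^T\pi)$ for each, and outputs a point $x\geq0$. Proximal steps are free in this model.

\begin{Theorem}\label{thm:lower}
Let $k\geq1$. In each of the following cases, for every $k$-query method there is an instance satisfying Assumption \ref{ass:1}, with $b=0$, $V=e$ and $n,m,\kappa=\bigO(k^{11})$, on which the output $x$ obeys the stated bound.
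\begin{itemize}
\item[(i)] With $g\equiv0$, which is submodular: $\ F(x)-F^*\geq\dfrac{Z}{256(k+1)^2}$.
\item[(ii)] With $g$ the indicator of a polyhedral cone depending only on $k$: $\ F(x)-F^*\geq\dfrac{Z}{32(k+1)}$.
\end{itemize}
\end{Theorem}

At these accuracies $\ell=\bigO(\log(k+1))$. So Theorem \ref{thm:main}(i) is optimal among deterministic methods up to logarithmic factors, and it becomes false if submodularity is dropped.

\section{Application to Poisson image restoration}\label{sec:appl}

\subsection{Pairwise priors and anisotropic TV}
For convex functions $\phi_{jl},\psi_j\geq0$ vanishing at the origin, the regularizer
$$
g(x)=\sum_{\{j,l\}\in\mathcal E}\phi_{jl}(x_j-x_l)+\sum_j\psi_j(x_j)
$$
is submodular on any graph with edge set $\mathcal E$, see, e.g., \cite{Bach}. Theorem \ref{thm:main}(i) thus applies to quadratic, Huber and TV penalties on local or nonlocal neighborhoods, with or without a strongly convex perturbation, and to dense matrices $H$. For TV we can also bound the work inside the proximal steps.

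\begin{corollary}\label{cor:TV}
Let $H,b,z$ be as in Assumption \ref{ass:1}, let $0<\epsilon\leq Z$, and let $g(x)=\sum_{\{j,l\}\in\mathcal E}\lambda_{jl}|x_j-x_l|$ with $\lambda_{jl}\geq0$. Define $\ell$ by \eqref{eq:ell} with $\kappa=\|V\|_1/\min_jV_j$. Then an $\epsilon$-solution of \eqref{eq:pb} can be computed with $\bigO(\ell^4\sqrt{Z/\epsilon})$ products by $H,H^T$ and $\bigO(\ell^5\sqrt{Z/\epsilon})$ minimum cuts in graphs of size $\bigO(n+|\mathcal E|)$.
\end{corollary}
\begin{proof}
With $\bar x=Ze/\|V\|_1$, the box is a cube $[\alpha,\beta]^n$. We use the following known result \cite{Hochbaum,DS,CD}: the sum of $g$ and a separable convex function can be minimized exactly, over the images taking values in $2^p$ given levels, by $\bigO(p)$ minimum cuts in graphs of size $\bigO(n+|\mathcal E|)$. It remains to show that $p=\bigO(\ell)$ suffices.

Take equispaced levels from $\alpha$ to $\beta$, with spacing $h$. Round an exact minimizer $u$ to $\alpha+h\lfloor(u_j-\alpha)/h+\sigma\rfloor$, with a common $\sigma$ uniform in $[0,1)$. This preserves the order and the expectation of the pixels, hence the expectation of $g$. So some $\sigma$ does not increase $g$, and the separable part changes by at most $h\sum_j\max|\varphi_j'|$.

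For the functions in \eqref{eq:EM} and $\Phi_\zeta$, the bounds \eqref{eq:ratio}, \eqref{eq:range} and $1/\tau\leq R$ give $\beta\sum_j\max|\varphi'_j|=\bigO(R\ell\,2^\ell Z)$. Since $R=\bigO(\ell^3)$, the tolerance $\delta$ is met with $2^{\bigO(\ell)}$ levels.
\end{proof}

\subsection{Deblurring with isotropic TV}
The deblurring model of \cite{RC} uses $g(x)=\lambda\sum_j\|\nabla_jx\|_2+\frac\mu2\|x\|_2^2$, where $\nabla_j$ is the forward-difference gradient at pixel $j$. This function is not submodular for $\lambda>0$. Indeed, its mixed derivative in the two forward neighbors of a pixel is positive when the two differences have opposite signs. The second part of Theorem \ref{thm:main} applies instead.

\begin{corollary}
Let $g$ be as above with $\lambda,\mu\geq0$, let $H,b,z$ be as in Assumption \ref{ass:1}, and let $0<\epsilon\leq Z$. Suppose that $H^Te=e$ and that $H$ is a blur whose known point spread function is supported on $d\times d$ pixels. Define $\ell$ by \eqref{eq:ell} with $\kappa=\max\{2n,\sqrt{\mu nZ}\}$. Then SARL finds an $\epsilon$-solution with $\bigO(d\,\ell\sqrt{Z/\epsilon}+\ell^2)$ proximal steps, for all $\lambda$ and all $b\geq0$.
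\end{corollary}
\begin{proof}
The point $\bar x=Ze/\kappa$ satisfies $G(\bar x)\leq Z/2+Z/2$. Apply Theorem \ref{thm:main}(ii) with $s=d^2$.
\end{proof}

\begin{Remark}
The loss of submodularity is due to the discretization, since the isotropic TV of a function on a bounded open set is submodular by the coarea formula. Let $x$ be such a function, let $(Hx)_i=\int h_ix$ with nonzero integrable kernels $h_i\geq0$, and take $\bar x$ constant. Impose $0\leq x\leq\kappa\bar x$ as a constraint, for a prescribed $\kappa\geq1$. The formula for $\kappa$ in \eqref{eq:ell} was needed only to obtain this bound in Lemma \ref{lem:box}. The rest of the proof uses sums over pixels only through pointwise, Jensen and H\"older inequalities. Hence Theorem \ref{thm:main}(i) also holds for this constrained continuous problem, with the sums replaced by integrals.
\end{Remark}

\section{Conclusions and outlook}
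For nonnegative convex submodular regularizers vanishing at the origin, inertia and a Richardson--Lucy metric together give the rate $Z/k^2$, up to logarithms, with no Lipschitz constant. For general convex regularizers, deterministic methods that only multiply by $H$ and $H^T$ cannot improve on the order $Z/k$.

These are worst-case results, and we report no experiments. The powers of $\ell$ are large and have not been optimized. On a fixed strongly convex problem with $b>0$, the linear rate of \cite{RC} is eventually the better bound. Two questions remain open: whether the factor $\sqrt s$ can be removed for forward-difference isotropic TV, and whether quadratic proximal steps in diagonal metrics can replace the logarithmic and entropic ones.

\appendix
\section{Proof of the lower bounds}\label{app}
Both parts use a resisting oracle, which fixes $H$ gradually and consistently with its earlier answers. Part (i) adapts the chain construction of \cite{Nemirovsky} to nonnegative matrices. Part (ii) is a form of pointer chasing \cite{NW}. Let $K=k+1$ and let $(\xi_q,\pi_q)$, $q=1,\dots,k$, be the queries. Superscripts denote blocks of a vector.

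\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $d=2(k+2)$. Call $\alpha\in[-1,1]^d$ \emph{admissible} if $\langle\alpha,e\rangle=0$ and $\|\alpha\|_2^2\geq d/2$. There is an admissible vector orthogonal to any $k+1$ given vectors. Indeed, a vertex of the section of the cube by $k+2$ homogeneous equations has at least $d/2$ coordinates equal to $\pm1$.

Take admissible vectors $\alpha_0,\dots,\alpha_k$ and $\beta_1,\dots,\beta_K$, and set $\alpha_K=0$. For $x=(x^1,\dots,x^K)$ with blocks in $\R^d$, let $\mu_l=\langle e,x^l\rangle$ and $t_l=\langle\beta_l,x^l\rangle$, both being zero for $l\in\{0,K+1\}$. Define
$$
(Hx)^l=\frac1{2d}\big((\mu_l+\mu_{l+1})e+(t_{l+1}-t_l)\alpha_l\big),\qquad l=0,\dots,K .
$$
Then $H\geq0$, $He>0$ and $H^Te=e$, and we can take $\kappa=n=Kd$. The point with blocks $e/d+\beta_l/(2\|\beta_l\|_2^2)$ is nonnegative and has $\mu_l=1$, $t_l=1/2$ for $1\leq l\leq K$. Let $z$ be its image under $H$. Then $F^*=0$ and $Z=K$, and $z$ depends only on $\alpha_0$, which we fix in advance.

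When query $q$ arrives, choose $\beta_q$ and $\alpha_q$ orthogonal to the $q$-th blocks of $\xi_1,\dots,\xi_q$ and of $\pi_1,\dots,\pi_q$, respectively. Since later vectors obey the same rule, the answer depends only on those already chosen. Finally, choose $\beta_K$ orthogonal to the $K$-th blocks of $\xi_1,\dots,\xi_k$ and of the output $x$.

The output has $t_K=0$. Pairing the blocks of $Hx-z$ with $\alpha_0,\dots,\alpha_k$ gives
$$
\rho:=\|Hx-z\|_1\geq\frac14\Big(|t_1-\tfrac12|+\sum_{l=1}^k|t_{l+1}-t_l|\Big)\geq\frac18 .
$$
By \eqref{eq:kl} with $c=z_i\vee(Hx)_i$ and the Cauchy--Schwarz inequality,
$$
F(x)\geq\frac{\rho^2}{2(Z+\rho)}\geq\frac1{256K}=\frac{Z}{256K^2}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
\emph{The instance.} Let $d=64K^2$, $\beta=1/(2d)$ and $B=8Kd^2$. The unknown consists of matrices $x^1\in\R^{1\times B}$ and $x^2,\dots,x^K\in\R^{B\times B}$. Their entries are the flows on the arcs of a layered network with source $p_1=1$. Let $g$ be the indicator of flow conservation, namely $(x^l)^Te=x^{l+1}e$ for $l<K$.

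Each layer has $d$ detectors, with $z^l=e/d$, so $Z=K$. The matrix $H$ is block diagonal, with
$$
(Hx)^l=\frac{\mu_l}{d}\,e+\langle A_l,x^l\rangle\Big(\nu_l-\frac ed\Big).
$$
Here $\mu_l$ is the sum of the entries of $x^l$, $\nu_l\in\R^d$ is a probability vector, and the matrix $A_l$ has entries in $[-\beta,\frac12+\beta]$. Then $H$ is positive and $H^Te=e$. The uniform unit flow serves as $\bar x$ and gives $\kappa=KB^2$. Also $n\leq KB^2=\bigO(k^{11})$.

\emph{The oracle.} We fix block $l$ when query $l$ arrives, and block $K$ after the output $x$. If $x$ violates flow conservation, then $F(x)=\infty$, so we may assume that it is a flow of some value $\mu\geq0$.

Let $\Pi_l$ be the orthogonal projector onto the span of the matrices $\xi_q^l$, $q<l$. Let $\Pi'_l$ be the orthogonal projector onto the span of their row-sum vectors $\xi_q^le$. Both have trace at most $k$ and vanish for $l=1$. Write $e_p$ and $e_{p,p'}$ for the coordinate vectors and matrices. At time $l$ we choose a node $p_{l+1}$ such that
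$$
\|\Pi_le_{p_l,p_{l+1}}\|_2\leq\beta,\qquad\|\Pi'_{l+1}e_{p_{l+1}}\|_2\leq\beta ,
$$
where the norms are the Euclidean norms of the entries. For $l=K$ the second condition is replaced by $x^K_{p_K,p_{K+1}}\leq\mu/2$. Each condition excludes at most $k/\beta^2<B/2$ nodes, so the choice is possible. Set
$$
A_l=\frac12\Big((e_{p_l}-\Pi_l'e_{p_l})e^T-(e_{p_l,p_{l+1}}-\Pi_le_{p_l,p_{l+1}})\Big).
$$
This matrix is orthogonal to $\xi_q^l$ for $q<l$. Entrywise, it is within $\beta$ of one half times the characteristic function of the set of arcs $W_l=\{(p_l,p):\ p\neq p_{l+1}\}$.

By Carath\'eodory's theorem, there is a probability vector $\nu_l$ with at most $K$ nonzero entries such that $\nu_l-e/d$ is orthogonal to $\pi_q^l$ for all $q<l$. Thus block $l$ acts on all earlier queries as the matrix with constant entries $1/d$. This is how the oracle answers them.

\emph{The gap.} The unit flow along $p_1,\dots,p_{K+1}$ has $|\langle A_l,x^l\rangle|\leq\beta$, so all its predicted counts are at least $1/(2d)$. By \eqref{eq:kl} and $\|\nu_l-e/d\|_2\leq1$, we get $F^*\leq2Kd\beta^2\leq1/256$.

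If the output has $\mu<1/2$, then $F(x)\geq\kl(1,\mu)\geq\log2-1/2>1/8$. Suppose now that $\mu\geq1/2$. Let $\phi_0=\mu$ and $\phi_l=x^l_{p_l,p_{l+1}}$. By conservation, the flow on $W_l$ is at least $\phi_{l-1}-\phi_l$. Since $\phi_K\leq\mu/2$,
$$
\sum_{l=1}^K\langle A_l,x^l\rangle\geq\frac\mu4-K\beta\mu .
$$
On the support of $\nu_l$, the predicted counts sum to at least $\langle A_l,x^l\rangle$, while the data sum to at most $K/d$. From $\kl(z_i,y_i)\geq y_i/2-z_i\log2$ we deduce
$$
F(x)\geq\frac\mu2\Big(\frac14-K\beta\Big)-\frac{K^2}d\geq\frac1{16}-\frac1{1024}-\frac1{64}=\frac{47}{1024}.
$$
In both cases $F(x)-F^*\geq1/32=Z/(32K)$.
\end{proof}

\end{document}
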